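# On the Exact Optimality of Confidence Interval Based Algorithms for Fixed Confidence MABs with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed confidence identification in multi-armed bandits when each arm produces i.i.d. rewards, but different arms need not be independent. Confidence interval based algorithms remain sound in this setting, and we prove that they are also exactly optimal in it. For every identification problem on the means with finitely many answers, with exponential family or bounded rewards, stopping on per-arm intervals attains the smallest possible coefficient of $\log(1/\delta)$.

This is one endpoint of a general theorem. Any assumption on the dependence between arms that is stable under per-arm processing and independent products defines a norm. The optimal sample complexity under that assumption is the Garivier–Kaufmann formula, with the sum over arms replaced by this norm. For Gaussian best arm identification, the classical constant remains attainable if and only if the arms are known to be pairwise independent. Allowing correlations of order $1/\log(1/\delta)$ already makes a variant of LUCB optimal.

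## 1 Introduction

In a pure exploration problem on a multi-armed bandit (MAB), a learner pulls arms in order to answer a question about their unknown means. The standard example is best arm identification (BAI). Others include top-$m$ selection, thresholding, and choosing a move in a game tree.

In the *fixed confidence* formulation, the answer may be wrong with probability at most $\delta$. An algorithm meeting this requirement is called sound, and it is judged by its expected number of pulls. Most sound algorithms stop on either

(i) per-arm confidence intervals, or

(ii) a generalized likelihood ratio (GLR) statistic.

The first family contains LUCB (Kalyanakrishnan et al. 2012) and KL-LUCB (Kaufmann and Kalyanakrishnan 2013). Kejriwal, Karamchandani, and Nair (2025) analysed LUCB and a greedy variant as $\delta\downarrow0$, and placed both within an explicit constant factor of the information theoretic lower bound.

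The second family attains that lower bound (Garivier and Kaufmann 2016). Exact constants are now also known for problems with several correct answers (Degenne and Koolen 2019) and for general dominated models (Degenne and Serré 2026). All of these results assume independent arms.

The two families do not give the same guarantee. A union bound over per-arm intervals is valid however the arms depend on each other. Adding log-likelihoods across arms is not. The difference matters when arms share seeds, data or evaluators in ways the learner does not control. The remaining constant factor could therefore be either waste or the cost of a stronger guarantee.

We show that, with the right sampling rule, it is exactly that cost.

- For every identification problem and every *dependence class* (Section 2.2), we determine the optimal asymptotic sample complexity (Theorems 2 and 3). The classes include $r$-wise independence, dependency graphs, shared sources of randomness and bounded maximal correlation.
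- With no assumption on dependence, or with any positive bound on maximal correlation, a confidence interval algorithm is optimal among all algorithms (Corollary 3.1). The lower bound applies even when the arms happen to be independent.
- For Gaussian BAI, we give an exactly optimal variant of LUCB, a finite-$\delta$ lower bound uniform in the number of arms, and the exact transition between the two regimes under weak correlation (Theorems 4–6).

Several ideas used here have precedents. Bonferroni arguments handle dependent streams in ranking and selection (Clark and Yang 1986) and in sequential multiple testing (Bartroff and Song 2014). Wang, Dandapanthula, and Ramdas (2025) show how such dependence can invalidate martingale arguments. The contrast between adding evidence and taking its maximum is familiar from combining p-values (Littell and Folks 1971; Vovk and Wang 2020). Other work models the arms through i.i.d. random vectors and exploits their joint law (Gupta, Joshi, and Yağan 2021; Saad, Blanchard, and Verzelen 2023), which is a different problem. We know of no earlier exact sample complexity for adaptive identification under the assumptions studied here.

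Section 2 sets up the model, and Section 3 gives the general results. Section 4 treats BAI, and Section 5 compares the constants. All proofs are in the supplementary material following the references.

## 2 Problem Formulation

There are $K$ arms. The $s$-th pull of arm $i$ returns $X_{i,s}$. The *stream* $X_i=(X_{i,s})_{s\ge1}$ is i.i.d. with law $\nu_i\in\mathcal P$ and mean $\mu_i\in I$. We call $X=(X_1,\dots,X_K)$ a *table*. Its streams may be dependent. The family $\mathcal P$ is one of the following.

- **(E)** A regular one-parameter exponential family, with densities $e^{\theta x-b(\theta)}$ and open mean interval $I$.
- **(B)** All laws on $[0,1]$ with mean in $I=(0,1)$.

For $m\in I$ and $\lambda\in I^K$, put
$$d(\nu_i,m)=\inf\{\mathrm{KL}(\nu_i,Q):Q\in\mathcal P\text{ has mean }m\},\qquad d(\lambda)=(d(\nu_i,\lambda_i))_{i\le K}.$$
We write $L=\log(1/\delta)$, $u\circ v$ for the coordinatewise product, $|u|=\sum_iu_i$, and $\Sigma_K$ for the probability simplex.

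An *identification problem* is a finite set of answers and, for each answer $a$, a nonempty set $\mathrm{Alt}(a)\subseteq I^K$ of mean vectors at which $a$ is wrong. These sets are otherwise arbitrary. For BAI, $\mathrm{Alt}(a)=\{\lambda:\lambda_a<\max_j\lambda_j\}$.

An algorithm samples adaptively, possibly using a seed independent of the table. It stops after $\tau$ pulls, with pull counts $N=(N_1,\dots,N_K)$, and returns $\hat a$. It is *sound on a class of tables* if $\mathbb P(\tau<\infty,\ \mu\in\mathrm{Alt}(\hat a))\le\delta$ for every table in the class. Limits as $\delta\to0$ refer to families of algorithms indexed by $\delta$.

### 2.1 Lower Bound for Independent Arms

Define
$$T^*(\nu)^{-1}=\max_a\max_{w\in\Sigma_K}\inf_{\lambda\in\mathrm{Alt}(a)}\sum_iw_i\,d(\nu_i,\lambda_i).\tag{1}$$

**Theorem 1** (Garivier and Kaufmann 2016). *Consider BAI in case (E), with a unique best arm. Every algorithm sound on independent tables has $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T^*(\nu)$, and Track-and-Stop attains this bound.*

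### 2.2 Dependence Classes

A *dependence class* $\mathcal D$ is a nonempty collection of laws of $K$-tuples $Z=(Z_1,\dots,Z_K)$, with components in standard Borel spaces, that has two closure properties.

- **(D1) Per-arm processing.** If $Z\in\mathcal D$, then $(f_i(Z_i,U_i))_i\in\mathcal D$ for all measurable $f_i$ and fresh independent uniform variables $U_i$.
- **(D2) Independent products.** If $Z,Z'\in\mathcal D$ are independent, then $((Z_i,Z_i'))_i\in\mathcal D$.

Property (D1) expresses that the learner does not know how an arm turns its underlying randomness into rewards.

The following quantity measures how often rare events at different arms can occur together. For $x\in[0,\infty)^K$, let
$$g(x)=-\log\sup\big\{\mathbb P(B_1=\dots=B_K=1):\ B\in\mathcal D\text{ binary},\ \mathbb P(B_i=1)\le e^{-x_i}\ \forall i\big\}.$$
The *coincidence norm* of $\mathcal D$ is $\varphi(x)=\lim_{s\to\infty}g(sx)/s$.

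**Proposition 1.** *The limit exists. The function $\varphi$ is nondecreasing, subadditive and positively homogeneous, and*
$$\max_ix_i\le\varphi(x)\le g(x)\le|x|.$$
*The following are dependence classes, with the stated norms.*

| | Assumption on the streams | $\varphi(x)$ |
|---|---|---|
| (a) | Independence | $\sum_ix_i$ |
| (b) | None | $\max_ix_i$ |
| (c) | Any two have maximal correlation at most $\rho$, where $0<\rho<1$ | $\max_ix_i$ |
| (d) | Any $r$ are independent | Sum of the $r$ largest $x_i$ |
| (e) | Two disjoint groups with no edge of a graph $H$ between them are independent | $\max\{\sum_{i\in J}x_i: J\text{ an independent set of }H\}$ |
| (f) | Stream $i$ is a function of $(Y_e)_{e\ni i}$, for independent sources $Y_e$ indexed by a family of sets of arms containing the singletons | $\min\{\sum_ey_e:y\ge0,\ \sum_{e\ni i}y_e\ge x_i\ \forall i\}$ |

Replacing the sum in (1) by $\varphi$ gives
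$$F_a(u)=\inf_{\lambda\in\mathrm{Alt}(a)}\varphi\big(u\circ d(\lambda)\big),\qquad T_{\mathcal D}(\nu)^{-1}=\max_a\max_{w\in\Sigma_K}F_a(w).\tag{2}$$
Equivalently, $T_{\mathcal D}$ is the least $|u|$ such that $F_a(u)\ge1$ for some $a$. When $\varphi$ is the maximum, we denote it by $T_{\rm CI}$. Thus $T^*\le T_{\mathcal D}\le T_{\rm CI}$.

## 3 An Asymptotic View of Dependent Arms

We now show that $T_{\mathcal D}$ is the exact sample complexity constant for soundness on $\mathcal D$.

### 3.1 The Algorithm

Let $\hat d_{i,n}(m)$ be the plug-in estimate of $d(\nu_i,m)$ from the first $n$ rewards of arm $i$. In case (B), it is $d$ evaluated at the empirical law. In case (E), it is
$$\sup_\theta\{(\theta-\theta_m)\hat\mu_{i,n}-b(\theta)+b(\theta_m)\},$$
where $\hat\mu_{i,n}$ is the sample mean and $\theta_m$ is the parameter with mean $m$. The evidence of arm $i$ against the value $m$ is
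$$S_i(m)=\big(N_i\hat d_{i,N_i}(m)-\log(34N_i^3)\big)_+.$$

If $\varphi$ is the maximum, set $\beta=\log(K/\delta)$. Otherwise, let $\beta$ be the least positive integer with $(\beta+1)^Ke^{K-\beta}\le\delta$. In both cases $\beta/L\to1$.

**Algorithm 1**

1. Pull each arm $n_0=\lceil\sqrt L\rceil$ times.
2. Among $w\in\Sigma_K$ with $n_0w\in\mathbb Z^K$, choose one that maximizes $\max_a\inf_{\lambda\in\mathrm{Alt}(a)}\varphi\big((w_i\hat d_{i,n_0}(\lambda_i))_i\big)$.
3. For rounds $t=1,2,\dots$:
   - Pull each arm $i$ until $N_i=n_0+\lceil tw_i+\sqrt t\rceil$.
   - If some $a$ has $\varphi\big((S_i(\lambda_i))_i\big)\ge\beta$ for all $\lambda\in\mathrm{Alt}(a)$, return it.

When $\varphi$ is the maximum, this is a confidence interval algorithm. It stops when the product of the intervals
$$C_i=\{m:\ N_i\hat d_{i,N_i}(m)<\log(34KN_i^3/\delta)\}\tag{3}$$
misses some $\mathrm{Alt}(a)$. For BAI, this is the LUCB termination condition.

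### 3.2 Heuristic Calculations

Suppose an algorithm returns $a$ after about $n_i$ pulls of each arm $i$. Under means $\lambda\in\mathrm{Alt}(a)$, stream $i$ imitates $\nu_i$ for $n_i$ samples with probability roughly $e^{-n_id(\nu_i,\lambda_i)}$. The algorithm errs if all streams do so together.

Under independence these probabilities multiply, which gives (1). Under arbitrary dependence the events can be nested, and only the least likely one counts. In general, their largest possible joint probability is roughly $e^{-\varphi(n\circ d(\lambda))}$. Requiring this to be at most $\delta$ gives (2).

A learner might hope to do better by testing for dependence. The proof excludes this. It constructs an alternative table in $\mathcal D$ that, on a rare event, copies all the data observed from the original table.

### 3.3 Formal Asymptotic Results

Fix an identification problem, a dependence class $\mathcal D$, and any table in $\mathcal D$ with marginals $\nu$.

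**Theorem 2.** *Every algorithm sound on $\mathcal D$ satisfies, for all $C>0$ and $\varepsilon\in(0,1)$,*
$$\lim_{\delta\to0}\mathbb P\big(\tau\le CL,\ F_{\hat a}(N)\le(1-\varepsilon)L\big)=0.\tag{4}$$
*Consequently, $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T_{\mathcal D}(\nu)$.*

**Theorem 3.** *Algorithm 1 is sound on $\mathcal D$. If $T_{\mathcal D}(\nu)<\infty$, then*
$$\limsup_{\delta\to0}\frac{\tau}{L}\le T_{\mathcal D}(\nu)\ \text{ almost surely},\qquad\lim_{\delta\to0}\frac{\mathbb E[\tau]}{L}=T_{\mathcal D}(\nu).$$

For the almost sure statement, the runs for all $\delta$ read the same table. Rows (b) and (c) of Proposition 1 now give the following.

**Corollary 3.1.** *Suppose soundness is required under arbitrary dependence, or just under pairwise maximal correlation at most some fixed $\rho>0$. Then the optimal constant is $T_{\rm CI}(\nu)$ for every problem and instance. It is attained by an algorithm that stops on the intervals (3).*

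**Remark 1.** Statement (4) constrains the stopping rule, whatever the sampling rule. In the setting of Corollary 3.1, consider a sound algorithm that stops within $O(L)$ pulls. With probability tending to one, the product of the noiseless intervals $\{m:N_id(\nu_i,m)\le(1-\varepsilon)L\}$ then already misses $\mathrm{Alt}(\hat a)$. To first order, every sound algorithm waits for the confidence intervals to certify its answer.

## 4 A Balanced Variant of LUCB

Consider BAI with unit variance Gaussian rewards, $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $\Delta_j=\mu_1-\mu_j$. For the maximum norm, $F_1(u)\ge1$ means that $\sqrt{2/u_1}+\sqrt{2/u_j}\le\Delta_j$ for all $j\ne1$. Hence
$$T_{\rm CI}=\min_{0<M<\Delta_2}f(M),\qquad f(M)=\frac2{M^2}+\sum_{j\ge2}\frac2{(\Delta_j-M)^2}.\tag{5}$$
Here $\mu_1-M$ is the point at which the intervals separate, as in the analysis of Kejriwal, Karamchandani, and Nair (2025).

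From now on, let $M$ be the minimizer, and put $u_1^*=2/M^2$ and $u_j^*=2/(\Delta_j-M)^2$. The equation $f'(M)=0$ reads
$$(u_1^*)^{3/2}=\sum_{j\ge2}(u_j^*)^{3/2}.\tag{6}$$

### 4.1 Heuristic Calculations

Pulling the challenger with the highest upper bound aligns the upper bounds of the suboptimal arms. The only remaining choice is how often to pull the top arm.

LUCB keeps $N_1$ near the $\ell_1$ norm of the other counts, and LUCB Greedy keeps it near their $\ell_\infty$ norm. The optimal allocation under independence uses the $\ell_2$ norm (Glynn and Juneja 2004), which Chen and Ryzhov (2019) turned into a sampling rule. Equation (6) suggests the same kind of rule with the $\ell_{3/2}$ norm.

Let $r(n)=\sqrt{2\log(34Kn^3/\delta)/n}$, and let $UCB_i$ and $LCB_i$ be $\hat\mu_{i,N_i}\pm r(N_i)$.

**Algorithm 2: LUCB Balanced.** Repeat the following, where $t$ is the number of pulls so far.

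1. If $\min_iN_i<\sqrt{t+L}$, make a *forced* pull of a least pulled arm and skip Steps 2–4.
2. Let $a$ be the arm with the highest sample mean, and let $j\ne a$ maximize $UCB_j$.
3. If $LCB_a\ge UCB_j$, return $a$.
4. Pull $a$ if $N_a^{3/2}<\sum_{i\ne a}N_i^{3/2}$. Otherwise pull $j$.

### 4.2 Formal Asymptotic Results for BAI

**Theorem 4.** *For arbitrarily dependent 1-subGaussian streams, LUCB Balanced is sound. At termination, $N_i/L\to u_i^*$ almost surely for each $i$. Moreover, $\mathbb E[\tau]/L\to T_{\rm CI}$, with $T_{\rm CI}$ given by (5).*

For Gaussian instances, we can identify exactly which assumptions produce each endpoint.

**Corollary 4.1.** *For Gaussian BAI and any dependence class $\mathcal D$:*

1. *$T_{\mathcal D}=T^*$ on all instances if and only if every law in $\mathcal D$ is pairwise independent.*
2. *LUCB Balanced is asymptotically optimal on all instances if and only if $\varphi(e_i+e_j)=1$ for all $i\neq j$, where the $e_i$ are the coordinate vectors.*

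The lower bound for BAI does not require $\delta$ to be small relative to $K$ or the gaps.

**Theorem 5.** *There is a universal constant $C$ such that, for every $K$, every Gaussian table with a unique best arm, and every $\delta\le e^{-2}$, any algorithm sound under arbitrary dependence has*
$$\mathbb E[\tau]\ge T_{\rm CI}\big(L-C\sqrt{L\log L}\big).$$

The tables constructed for Theorem 2 are mixtures, but weak, jointly Gaussian dependence has the same effect. Let $\mathcal G(\rho)$ consist of the jointly Gaussian tables with $|\mathrm{Cov}(X_{i,s},X_{j,s'})|\le\rho$ for all $i\ne j$ and all $s,s'$. For $c\ge0$, define
$$v_c(y,y')=\frac1y+\frac1{y'}+2\min\Big\{c,\frac1{\sqrt{yy'}}\Big\},$$
$$T_c=\min\big\{|u|:\ v_c(u_1,u_j)\le\Delta_j^2/2\ \ \forall j\ne1\big\}.$$

**Theorem 6.** *Every algorithm sound on $\mathcal G(c/L)$ has $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T_c$ on the independent table. There is a sound algorithm with $\limsup_{\delta\to0}\mathbb E[\tau]/L\le T_c$ for every $\mu$, uniformly over the tables in $\mathcal G(c/L)$ with means $\mu$. Finally, $T_0=T^*$, and $T_c=T_{\rm CI}$ whenever $c\ge\Delta_2\Delta_K/2$.*

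## 5 Examples and Results

The ratio $T_{\rm CI}/T^*$ is the cost of dropping independence. The next result bounds it. Its first part uses the notion of rank from Kaufmann and Koolen (2021), and its second concerns the tree search problem of Kaufmann and Koolen (2017).

**Proposition 2.**

1. *If each $\mathrm{Alt}(a)$ is a union of sets that each constrain at most $r$ coordinates, then $T_{\rm CI}\le rT^*$. The factor $r$ can be attained.*
2. *For finding the unique best move in a minimax tree of any depth, with a distinct unit variance Gaussian arm at each leaf, $T_{\rm CI}\le2T^*$.*

As a numerical example, take the ten-armed instance $\mu=(2,1.2,\dots,1.2)$ of Kejriwal, Karamchandani, and Nair (2025). Their almost sure bounds for LUCB and LUCB Greedy equal $f(0.2)$ and $f(0.4)$, respectively.

| Quantity | Coefficient of $\log(1/\delta)$ |
|---|---|
| Optimum assuming independence | $50$ |
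| Optimum without it, attained by LUCB Balanced | $2(1+9^{1/3})^3/0.8^2\approx91.3$ |
| LUCB bound | $100$ |
| LUCB Greedy bound | $125$ |

On this instance, most of the gap between LUCB and $T^*$ is unavoidable for any algorithm that tolerates dependence. For two arms, both of their bounds equal $T_{\rm CI}=16/\Delta_2^2$, so the whole gap is unavoidable.

The results have two limitations. Algorithm 1 need not be computationally efficient for a general problem. Also, if the vectors $(X_{1,s},\dots,X_{K,s})$ are known to be i.i.d. in $s$, their dependence can be learned. That assumption violates (D1), and our lower bounds do not cover it.

## Supplementary Material

### A Proof of Proposition 1

The function $g$ is nondecreasing, and $g(x)\ge\max_ix_i$. Independent bits belong to $\mathcal D$ by (D1), so $g(x)\le|x|$. Multiplying two independent bit vectors coordinatewise gives $g(x+y)\le g(x)+g(y)$.

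By Fekete's lemma for locally bounded subadditive functions, $g(sx)/s$ converges to $\inf_{s>0}g(sx)/s$. The general claims follow. In particular, $\varphi$ is 1-Lipschitz for the $\ell_1$ distance. (Related exponents for products of a fixed joint law go back to Ahlswede and Gács 1976.)

Properties (D1) and (D2) are immediate in every row except (c). There they follow from data processing and from tensorization: the maximal correlation of a product of independent pairs is the larger of their maximal correlations (Witsenhausen 1975).

**Rows (a)–(c).** Row (a) is clear. Let $G$ be Bernoulli with parameter $p=e^{-\max_ix_i}$. For (b), take all $B_i=G$. For (c), take $B_i=G\xi_i$ with independent Bernoulli($\rho$) variables $\xi_i$. The maximal correlation of two bits is their absolute correlation, which here is $\rho(1-p)/(1-p\rho)\le\rho$. Thus $g(x)\le\max_ix_i+K\log(1/\rho)$, and the additive constant disappears in the limit.

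**Rows (d) and (e).** Call $J$ admissible if $|J|\le r$ in (d), or if $J$ is an independent set of $H$ in (e). Let $\alpha(S)$ be the maximum of $\sum_{i\in J}x_i$ over admissible $J\subseteq S$. Components indexed by an admissible set are mutually independent, so $g(x)\ge\alpha([K])$.

For the converse, set $q(S)=(2K)^{-|S|}e^{-\alpha(S)}$. Since $\alpha$ is nondecreasing,
$$\pi(S):=\sum_{U\subseteq S^c}(-1)^{|U|}q(S\cup U)\ge q(S)\Big(2-\big(1+\tfrac1{2K}\big)^K\Big)\ge0.$$
By Möbius inversion and $q(\emptyset)=1$, $\pi$ is the law of the support of a bit vector with $\mathbb P(B_i=1\ \forall i\in S)=q(S)$.

In (d), $q(S)=\prod_{i\in S}q(\{i\})$ for $|S|\le r$. In (e), $q(S\cup S')=q(S)q(S')$ for disjoint sets with no edge between them. By inclusion–exclusion, these identities give the required independence. Hence $g(x)\le\alpha([K])+K\log(2K)$.

**Row (f).** Given a feasible $y$, take $Y_e$ Bernoulli($e^{-y_e}$) and $B_i=\prod_{e\ni i}Y_e$. This gives $g(x)\le\sum_ey_e$.

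Conversely, Finner's (1992) inequality states that $\mathbb E\prod_if_i^{\theta_i}\le\prod_i(\mathbb Ef_i)^{\theta_i}$ whenever $f_i\ge0$ is a function of $(Y_e)_{e\ni i}$, $\theta\ge0$, and $\sum_{i\in e}\theta_i\le1$ for every $e$. Taking $f_i=B_i$ gives $g(x)\ge\theta\cdot x$ for all such $\theta$. The two bounds agree by linear programming duality. ∎

### B Proof of Theorem 2

The following lemma replaces the usual change of measure.

**Lemma 1.** *Let $X\in\mathcal D$ have marginals $\nu$, and let the algorithm be sound on $\mathcal D$. Let $Q_i\in\mathcal P$ satisfy $\nu_i\ll Q_i$ and have mean vector in $\mathrm{Alt}(a)$. Fix $x_i>0$ and integers $n_i\ge0$, allowing $n_i=\infty$ if $Q_i=\nu_i$. Put*
$$G_i=\Big\{\sum_{s\le n_i}\log\frac{d\nu_i}{dQ_i}(X_{i,s})\le x_i\Big\}.$$
*Then the event $E=\{\tau<\infty,\ \hat a=a,\ N_i\le n_i\ \forall i\}$ satisfies*
$$\mathbb P(E)\le\delta e^{g(x)}+\sum_i\mathbb P(G_i^c).$$

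*Proof.* Take a binary $B\in\mathcal D$ with $b_i=\mathbb P(B_i=1)\le e^{-x_i}$, independent of $X$ and of the algorithm's seed. We construct a table $Y$.

If $n_i=\infty$, let $Y_i=X_i$. Otherwise, regard $G_i$ as a set of prefixes of length $n_i$. The likelihood ratio is at most $e^{x_i}$ on $G_i$, so
$$R_i=Q_i^{\otimes n_i}-b_i\,\nu_i^{\otimes n_i}(\,\cdot\cap G_i)$$
is a nonnegative measure. Its mass is $1-b_i\mathbb P(G_i)>0$.

If $B_i=1$ and $G_i$ occurs, copy the first $n_i$ entries of $X_i$ into $Y_i$. If not, draw these entries afresh from $R_i$, normalized. Draw all later entries independently from $Q_i$.

The prefix has law $b_i\nu_i^{\otimes n_i}(\cdot\cap G_i)+R_i=Q_i^{\otimes n_i}$, so $Y_i$ is exactly an i.i.d. $Q_i$ stream. It is a function of $(X_i,B_i)$ and private randomness. Therefore $Y\in\mathcal D$, by (D2) and (D1).

Run the algorithm on $X$ and on $Y$ with the same seed. If $E$ and all the $G_i$ occur and all $B_i=1$, the two runs coincide. The run on $Y$ then returns the wrong answer $a$. Hence
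$$\delta\ge\mathbb P(B_1=\dots=B_K=1)\;\mathbb P\Big(E\cap\bigcap_iG_i\Big).$$
Taking the supremum over $B$ proves the lemma. ∎

We next note that $F_a$ is continuous on $[0,\infty)^K$. It is upper semicontinuous as an infimum of continuous functions. If $u^k\to u$ and $\eta>0$, then eventually $u^k\ge(1-\eta)u$, so $F_a(u^k)\ge(1-\eta)F_a(u)$. This gives lower semicontinuity.

Fix $a$. The set $\{v\ge0:|v|\le C,\ F_a(v)\le1-\varepsilon\}$ is compact. Each of its points lies strictly below, in every coordinate, some $u$ with $F_a(u)<1$. Finitely many boxes $\{v<u\}$ of this kind therefore cover it. To prove (4), it suffices to show that $\mathbb P(\hat a=a,\ N\le uL)\to0$ for each such $u$.

Since $F_a(u)<1$, we can choose laws $Q_i\in\mathcal P$ with mean vector in $\mathrm{Alt}(a)$, and numbers $x_i>u_i\mathrm{KL}(\nu_i,Q_i)$, such that $\varphi(x)<1$. Apply Lemma 1 with $n_i=\lfloor u_iL\rfloor$ and thresholds $Lx_i$. The law of large numbers for stream $i$ gives $\mathbb P(G_i^c)\to0$. Also,
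$$\delta e^{g(Lx)}=e^{-L(1-\varphi(x)+o(1))}\to0.$$
This proves (4).

Finally, $F_{\hat a}(N)\le\tau/T_{\mathcal D}$ by homogeneity. For any $C<T_{\mathcal D}$, (4) therefore gives $\mathbb P(\tau\le CL)\to0$. The bound on the expectation follows. ∎

### C Proof of Theorem 3

We need two facts about a single stream, and drop the arm index while stating them.

**Lemma 2.** *In cases (E) and (B):*

1. *$\mathbb P(n\hat d_n(\mu)\ge s)\le17ne^{-s}$ for all $s>0$.*
2. *For each $\eta>0$ there are $C,c>0$ such that, with probability at least $1-Ce^{-cn}$,*
$$|\hat d_n(m)-d(\nu,m)|\le\eta\,(1+d(\nu,m))\quad\text{for all }m\in I.\tag{7}$$

*Proof.* In case (E), Chernoff's bound gives the first claim with $2e^{-s}$. If $\hat\mu_n\in I$, direct calculation gives
$$\hat d_n(m)-d(\nu,m)=\hat d_n(\mu)+(\hat\mu_n-\mu)(\theta_\mu-\theta_m).$$
The function $d(\nu,m)$ is convex in $\theta_m$ and vanishes only at $\theta_\mu$. Hence $|\theta_m-\theta_\mu|\le C'(1+d(\nu,m))$ for some $C'$. Thus (7) holds when $\hat\mu_n$ is close enough to $\mu$, and Chernoff's bound applies again.

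In case (B), Cappé et al. (2013, Proposition 1) prove the first claim with $e(n+2)e^{-s}$ for the one-sided divergence, where the infimum is over laws with mean above $\mu$. Applying this to $X$ and $1-X$ gives $2e(n+2)e^{-s}\le17ne^{-s}$.

For the second claim, we use the dual formula of Honda and Takemura (2010). For any law $\nu'$ on $[0,1]$,
$$d(\nu',m)=\max_{-1/m\le t\le1/(1-m)}\mathbb E_{\nu'}\log(1-t(X-m)).$$
Fix $\gamma\in(0,1)$ and replace a maximizing $t$ by $(1-\gamma)t$. By concavity, at least a fraction $1-\gamma$ of the value is retained. The new integrand is monotone and takes values in $[\log\gamma,\ell(m)]$, where $\ell(m)=-\log(m(1-m))$. So two laws at Kolmogorov distance $\kappa$ satisfy
$$d(\nu'',m)\ge(1-\gamma)\,d(\nu',m)-\kappa\big(\ell(m)+\log(1/\gamma)\big).$$

Data processing to Bernoulli laws gives $d(\nu,m)\ge\min(\mu,1-\mu)\ell(m)-\log2$. Apply the preceding display in both directions to $\nu$ and the empirical law. Choosing first $\gamma$ and then $\kappa$ small gives (7). The Dvoretzky–Kiefer–Wolfowitz inequality gives the probability bound. ∎

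**Soundness.** Let $W_i=\sup_n\big(n\hat d_{i,n}(\mu_i)-\log(34n^3)\big)_+$. This is a function of stream $i$ alone. Lemma 2 and a union bound over $n$ give $\mathbb P(W_i\ge s)\le e^{-s}$. A wrong answer implies $\varphi(W)\ge\beta$. For the maximum norm, this has probability at most $Ke^{-\beta}=\delta$.

For a general norm, put $k_i=\min(\lfloor W_i\rfloor,\beta)$. If $\varphi(W)\ge\beta$, then $\varphi(k)\ge\beta-K$. Indeed, either some $k_i=\beta$, or $W_i\le k_i+1$ for all $i$.

For each fixed $k$, (D1) and the definition of $g$ give
$$\mathbb P(W_i\ge k_i\ \forall i)\le e^{-g(k)}\le e^{-\varphi(k)}.$$
Summing over the $k\in\{0,\dots,\beta\}^K$ with $\varphi(k)\ge\beta-K$ bounds the error probability by $(\beta+1)^Ke^{K-\beta}\le\delta$.

**Stopping time.** Write $T=T_{\mathcal D}(\nu)$, and fix $\varepsilon>0$ and a small $\eta>0$. Let $\sigma$ be the last $n$ at which (7) fails for some arm, or $0$ if there is none. By a union bound, $\sigma$ has an exponential tail, with constants depending only on $\nu$ and $\eta$.

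For estimates $\hat d$ based on more than $\sigma$ samples of each arm, Proposition 1 and (7) give, for all $u\ge0$ and $\lambda$,
$$\big|\varphi(u\circ\hat d(\lambda))-\varphi(u\circ d(\lambda))\big|\le\eta\,\varphi(u\circ d(\lambda))+\eta|u|.\tag{8}$$
In round $t$ we have $N_i\le n_0+2t$. So if all $N_i>\sigma$ and $N\ge u$, the stopping statistic for $a$ is at least
$$(1-\eta)F_a(u)-\eta|u|-K\log\big(34(n_0+2t)^3\big).\tag{9}$$

Suppose $\sigma<n_0$. By continuity, the maximum of $\max_aF_a$ over the grid in Step 2 tends to $1/T$. By (8), for $\eta$ small enough and all small $\delta$, the chosen $w$ satisfies
$$(1-\eta)F_a(w)-\eta\ge\frac1{(1+\varepsilon)T}\quad\text{for some }a.$$
Taking $u=tw$ in (9) shows that the algorithm stops by round $\lceil(1+2\varepsilon)TL\rceil$. The first $t$ rounds use at most $t+K(n_0+\sqrt t+1)$ pulls in total. Thus, for $\delta$ below a deterministic threshold,
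$$\tau\le(1+3\varepsilon)TL\quad\text{on }\{\sigma<n_0\}.$$
Since $\sigma$ is finite almost surely, the almost sure claim follows.

For the expectation, let $w^*$ attain (2). On every path, each round $t>\sigma^2$ has $N_i>\sigma$ for all $i$ and $N\ge\sqrt t\,w^*$. With $u=\sqrt t\,w^*$, (9) exceeds $\beta$ for all $t\ge CL^2$, for a suitable constant $C$. Hence
$$\tau\le C'(\sigma^2+L^2).\tag{10}$$
The exponential tail of $\sigma$ gives $\mathbb E[\tau\mathbf 1\{\sigma\ge\sqrt L\}]\to0$. Therefore $\limsup\mathbb E[\tau]/L\le T$, and Theorem 2 gives the matching lower bound. ∎

### D Proofs of Theorem 4 and Corollary 4.1

**Theorem 4.** By a union bound, with probability at least $1-\delta$ we have $|\hat\mu_{i,n}-\mu_i|<r(n)$ for all $i$ and $n$. This proves soundness under any dependence.

Put $m_j=\Delta_j-M$ and $x=\mu_1-M$. By (6), $M\le m_j$ for all $j\ne1$. Fix $\eta\in(0,1/10)$, and set $\kappa=(1-3\eta)/(1+\eta)$ and $s=L/\kappa^2$. Let $\sigma$ be the last $n$ at which some $|\hat\mu_{i,n}-\mu_i|$ exceeds $\eta M$. It has an exponential tail.

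Work on $\{\sigma<\sqrt L\}$ and up to time $L^{3/2}$. For small $\delta$,
$$\sqrt{2L/n}\le r(n)\le(1+\eta)\sqrt{2L/n}$$
throughout this range. In every unforced step, all counts exceed $\sigma$, so arm 1 is the top arm.

Suppose an unforced step pulls a challenger $j$ with $N_j\ge su_j^*$. Then
$$UCB_j\le\mu_j+\eta M+(1-3\eta)m_j\le x-2\eta M.$$
The same bound holds for $UCB_i$ for every $i\ne1$, because $j$ is the challenger. It follows that $r(N_i)\le m_i$, so $N_i\ge u_i^*L$.

Since Step 4 chose $j$, (6) now gives $N_1\ge u_1^*L$. Therefore
$$LCB_1\ge\mu_1-\eta M-(1+\eta)M=x-2\eta M.$$
The algorithm would have stopped in Step 3, which is a contradiction.

Forced pulls in this time range go only to arms with $o(L)$ pulls. Hence $N_j\le su_j^*+1$ for all $j\ne1$. Step 4, (6) and the triangle inequality in $\ell_{3/2}$ then give $N_1\le su_1^*+K$. The total is less than $L^{3/2}$ for small $\delta$, so the algorithm stops with these bounds in force.

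At termination,
$$\sqrt{2L/N_1}+\sqrt{2L/N_j}\le\Delta_j+2\eta M\le(1+\eta)\Delta_j\quad\text{for all }j\ne1.$$
Thus $\tau\ge T_{\rm CI}L/(1+\eta)^2$. Combining this with the upper bounds on the counts and letting $\eta\to0$ gives $N_i/L\to u_i^*$ almost surely.

For the expectation, let $t_0=\sigma^2+CL^2$ with $C$ large. Any unforced step after time $t_0$ has all $N_i>\sigma$ and $r(N_i)\le\Delta_2/4$, so it stops. There are at most $K(\sqrt{t+L}+1)$ forced pulls by time $t$, so $\tau\le2t_0$. This is (10), and the upper bound on the expectation follows as before. Fatou's lemma gives the lower bound. ∎

**Corollary 4.1.** The condition $F_1(u)\ge1$ says that, for every $j\ne1$,
$$\min_{0\le y\le\Delta_j}\varphi\Big(\frac{u_1y^2}2e_1+\frac{u_j(\Delta_j-y)^2}2e_j\Big)\ge1.\tag{11}$$
Pairwise independence makes $\varphi$ the sum on vectors with two nonzero coordinates. The condition $\varphi(e_i+e_j)=1$ makes it the maximum there. This proves both "if" statements. For the converses, label the offending pair $1,j$ and take any instance with best arm 1.

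If the pair is dependent under some law in $\mathcal D$, then two events at these arms are strictly positively correlated. So $\varphi(pe_1+qe_j)<p+q$ for some $p,q>0$. By homogeneity and subadditivity, this holds for all $p,q>0$.

Let $u$ attain $T_{\mathcal D}$. It is feasible for the sum norm, for which the minimizing $y$ in (11) is interior. Constraint $j$ is therefore slack for the sum. Reducing $u_j$ shows that $T^*<T_{\mathcal D}$.

If $\varphi(e_1+e_j)>1$, take $u=u^*$. For $y\ne M$, one coordinate in (11) exceeds 1. For $y=M$, both equal 1. By compactness, constraint $j$ is slack for $\varphi$, so $T_{\mathcal D}<T_{\rm CI}$. Theorems 2–4 complete the proof. ∎

### E Proof of Theorem 5

We may assume that $\tau<\infty$ almost surely. Set $q=\sqrt{2\log L}$, $z=\sqrt{2L}-q$ and $m=\lceil\sqrt L\rceil$. Fix $j\ne1$ and $k\in\{0,\dots,m+1\}$, and put
$$y_1=k\Delta_j/m,\qquad y_j=(m+1-k)\Delta_j/m.$$
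Lowering $\mu_1$ by $y_1$ and raising $\mu_j$ by $y_j$ gives a point of $\mathrm{Alt}(1)$.

Apply Lemma 1 with $n_i=\lfloor z^2/y_i^2\rfloor$ for the arms that move, $n_i=\infty$ for the others, and all $x_i=z^2/2+zq$. Each nonzero log-likelihood ratio is $\mathcal N(v/2,v)$ with $v\le z^2$, so $\mathbb P(G_i^c)\le e^{-q^2/2}=1/L$. Under arbitrary dependence $g(x)=\max_ix_i$, so $\delta e^{g(x)}=1/L$. Therefore
$$\mathbb P\big(\hat a=1,\ z/\sqrt{N_1}\ge y_1,\ z/\sqrt{N_j}\ge y_j\big)\le3/L.$$

Let $L'=z^2/(2(1+2/m)^2)$, $r_i=\sqrt{2L'/N_i}$ and $E_j=\{r_1+r_j\ge\Delta_j\}$. On $E_j$, the two inequalities in the last display hold with $k=\min\{\lfloor mz/(\Delta_j\sqrt{N_1})\rfloor,m+1\}$. Hence
$$\mathbb P(E_j)\le p:=\delta+3(m+2)/L.$$

Put $y=\min(r_1,\Delta_2/2)$, and compare $\tau$ with $L'f(y)$ term by term.

- For $j\ge3$, outside $E_j$ we have $N_j\ge2L'/(\Delta_j-y)^2$. This term never exceeds $8L'/\Delta_j^2$.
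- If $y=r_1$, the same holds for $j=2$, and $N_1=2L'/y^2$.
- If $y<r_1$, the first two terms total $16L'/\Delta_2^2$. Outside $E_2$, convexity shows that $N_1+N_2$ is at least this large.

Thus $\tau\ge L'T_{\rm CI}-16L'\sum_{j\ge2}\Delta_j^{-2}\mathbf 1_{E_j}$. Since $T_{\rm CI}\ge2\sum_{j\ge2}\Delta_j^{-2}$, we obtain
$$\mathbb E[\tau]\ge(1-8p)L'T_{\rm CI}.$$
Finally, $p=O(L^{-1/2})$ and $L'=L-O(\sqrt{L\log L})$, with universal constants. ∎

### F Proof of Theorem 6

**Endpoints.** For the sum norm, (11) reads $1/u_1+1/u_j\le\Delta_j^2/2$. Hence $T_0=T^*$.

Any $u$ feasible for any $c$ has $1/u_1\le\Delta_2^2/2$ and $1/u_j\le\Delta_j^2/2$, so $(u_1u_j)^{-1/2}\le\Delta_2\Delta_K/2$. For $c\ge\Delta_2\Delta_K/2$, the constraints therefore become $(u_1^{-1/2}+u_j^{-1/2})^2\le\Delta_j^2/2$. These define $T_{\rm CI}$.

**Lower bound.** Let $P$ be the law of the independent table. By a finite covering as in Section B, it suffices to show that $P(\hat a=1,\ N\le uL)\to0$ for each positive $u$ with $|u|<T_c$.

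Such a $u$ violates some constraint $j$. We can therefore choose $\kappa\in[0,c]$ with $\kappa<(u_1u_j)^{-1/2}$ and
$$v:=1/u_1+1/u_j+2\kappa>\Delta_j^2/2.$$
Choose $h$ with $\Delta_j/v<h<\sqrt{2/v}$, and set
$$\Sigma=\begin{pmatrix}1/u_1&-\kappa\\-\kappa&1/u_j\end{pmatrix},\qquad\binom{\lambda_1}{\lambda_j}=\binom{\mu_1}{\mu_j}-h\Sigma\binom{1}{-1}.$$
Leave the other means unchanged. Then $\lambda_1-\lambda_j=\Delta_j-hv<0$.

Let $n_i=\lceil u_iL\rceil$. Define a Gaussian table $Q$ with means $\lambda$ by setting $\mathrm{Cov}(X_{1,s},X_{j,s'})=-\kappa/L$ for $s\le n_1$ and $s'\le n_j$, and all other covariances between distinct entries to zero. For small $\delta$ we have $\kappa\sqrt{n_1n_j}/L<1$. So the covariance is positive definite, and $Q\in\mathcal G(c/L)$.

Restrict both laws to the first $n_i$ entries of each stream. Under either law, the pair $Y=(\hat\mu_{1,n_1},\hat\mu_{j,n_j})$ is independent of the centred samples of these two arms and of the other streams. Those remaining variables have the same law under $P$ and $Q$. Hence $dQ/dP$ is the ratio of the two densities of $Y$.

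Under $Q$, the covariance of $Y$ is $(\Sigma+o(1))/L$. The event $\|Y-(\mu_1,\mu_j)\|\le L^{-1/3}$ has $P$-probability tending to one, and on it
$$\log(dQ/dP)\ge-Lh^2v/2-o(L).$$
Soundness under $Q$ gives
$$P(\hat a=1,\ N\le uL)\le o(1)+\delta e^{Lh^2v/2+o(L)}.$$
This tends to zero because $h^2v<2$.

**Upper bound.** Use the pull schedule of Algorithm 1 with $w=\hat u/|\hat u|$, where $\hat u$ attains $T_c$ for the sample means after Step 1. Use uniform $w$ if these means have no unique maximum. Return $a$ when, for all $j\ne a$,
$$\hat\mu_{a,N_a}-\hat\mu_{j,N_j}>\sqrt{2V(N_a,N_j)\log(4KN_a^2N_j^2/\delta)},$$
where $V(n,n')=v_c(n/L,n'/L)/L$.

For fixed $n,n'$, the difference $\hat\mu_{a,n}-\hat\mu_{1,n'}$ is Gaussian with variance at most $V(n,n')$. A union bound over $a\ne1$, $n$ and $n'$ proves soundness.

Fix $s>1$ and put $\theta=(1+1/s)/2<1$. The function $v_c$ is nonincreasing, and $1/y+1/y'\ge v_c(y,y')/2$. Hence
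$$v_c(sy,sy')\le\theta\,v_c(y,y').$$
Let $\sigma$ be the last $n$ at which some sample mean errs by more than $\eta$. Choose $\eta$ so that all empirical gaps $\hat\Delta_j$ based on more than $\sigma$ samples per arm are positive and satisfy $\theta^{1/3}\le\hat\Delta_j^2/\Delta_j^2\le\theta^{-1/3}$.

On $\{\sigma<n_0\}$, $s$ times an optimizer for $\mu$ is feasible for the initial estimates, so $|\hat u|\le sT_c$. In round $\lceil s^2T_cL\rceil$ we then have $N\ge sL\hat u$. Consequently, with $\hat\Delta_j$ the current empirical gap,
$$2LV(N_1,N_j)\le\theta^{2/3}\Delta_j^2\le\theta^{1/3}\hat\Delta_j^2.$$
The logarithm in the stopping rule is $(1+o(1))L$, so the algorithm has stopped by this round.

On every path, $V\le4/\sqrt t$ in round $t$, which gives (10). The tail bound for $\sigma$ uses only the marginals. Hence $\limsup\mathbb E[\tau]/L\le s^2T_c$, uniformly over the tables. Let $s\downarrow1$. ∎

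### G Proof of Proposition 2

**Part 1.** In each infimum defining $F_a$, the unconstrained coordinates can be set to their true means. At most $r$ divergences are then nonzero, so their weighted sum is at most $r$ times their weighted maximum. This gives $T_{\rm CI}\le rT^*$.

For equality, consider finding the sign of the sum of $r$ unit variance Gaussian means, when that sum is $\Delta>0$. The constraints for $T^*$ and $T_{\rm CI}$ are $\sum_i1/u_i\le\Delta^2/2$ and $\sum_i\sqrt{2/u_i}\le\Delta$, respectively. Hence $T^*=2r^2/\Delta^2$ and $T_{\rm CI}=2r^3/\Delta^2$.

**Part 2.** Let $V_v(\lambda)$ be the minimax value of node $v$. Let $a$ be the best child of the root, and let $u$ attain $T^*$.

Define $A_v(x)$ as the least cost $\sum_iu_i(\mu_i-\lambda_i)^2/2$ of making $V_v(\lambda)\le x$. At a leaf it equals $u_i(\mu_i-x)_+^2/2$. At a min node it is the minimum over the children, and at a max node it is their sum. In particular, it is continuous in $x$. Define $B_v(x)$ in the same way for $V_v(\lambda)\ge x$.

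Feasibility of $u$ gives $A_a(x)+B_b(x)\ge1$ for every $x$ and every other child $b$ of the root. So $A_a\ge1$ at $\max_{b\ne a}V_b(\mu)$, while $A_a=0$ at $V_a(\mu)$. Choose $x$ with $A_a(x)=1/2$. Then $B_b(x)\ge1/2$ for every $b\ne a$.

Let $U_v$ be the sum of $u_i$ over the leaves below $v$. We claim that if $A_v(x)>0$, there is a set $J$ of leaves below $v$, all with means above $x$, such that

- $V_v(\lambda)>x$ whenever $\lambda_i>x$ for all $i\in J$, and
- $\sum_{i\in J}2/(\mu_i-x)^2\le U_v/A_v(x)$.

The claim follows by induction. At a leaf it holds with equality. At a min node, take the union of the children's sets. At a max node, take the set of the child that minimizes $U_{v'}/A_{v'}(x)$ among children $v'$ with $A_{v'}(x)>0$.

Apply the claim to $a$, and its mirror image to each $b\ne a$. Give each selected leaf the allocation $2/(\mu_i-x)^2$. Every $\lambda$ in the resulting open box has $V_a(\lambda)>x>V_b(\lambda)$ for all $b\ne a$. The allocation is therefore feasible for the maximum norm, and its total is at most $2|u|=2T^*$. ∎
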